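# Exact and generic well-posedness for problems with lexicographic equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study bilevel problems constrained by parametric lexicographic quasiequilibrium problems. A theorem of Wangkeeree, Bantaojai and Yimmuang asserts their well-posedness under hypotheses that include solvability and lower semicontinuity of a tie map. We show that it fails as stated, and we replace it by two results valid for any number of criteria.

The first is a necessary and sufficient condition for continuous data on a compact decision space. For the second, the decision and parameter spaces are compact, the constraint maps have closed graphs, the lower-level criteria are lower semicontinuous, the feasible set is nonempty, and the upper-level criteria vanish on the diagonal. The first upper-level criterion ranges over the continuous, approximately solvable bifunctions. Then the unsolvable or ill-posed problems form a σ-porous set if and only if exact lower-level solutions are dense among the limits of approximate ones. This density holds after all but countably many constant shifts of the last lower-level criterion. We also treat optimization at the upper level.

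**Keywords:** lexicographic equilibrium problems; equilibrium constraints; generic well-posedness; porosity

## 1 Introduction

The equilibrium problem of Blum and Oettli [1] gives a common form to minimization problems, variational inequalities and noncooperative games. A basic question for all of them is whether approximate solutions lie near exact ones. The notions of well-posedness due to Hadamard [2] and Tikhonov [3] make this question precise. Anh, Khanh and Van [4] studied it for scalar bilevel problems, whose feasible set is the solution graph of a parametric equilibrium problem.

When the criteria are ranked by priority, the ordering cone is not closed, and solution sets need not be closed even for polynomial data. Solvability of such lexicographic problems was investigated in [5, 6], and their well-posedness in [7]. Wangkeeree, Bantaojai and Yimmuang [8] passed to the bilevel model. Their main result, [8, Theorem 3.2], assumes a compact decision space, solvability, level closedness of the criteria, closedness of one constraint map and lower semicontinuity of the other. It also assumes lower semicontinuity of the *tie map*, which collects the deviations on which the leading criterion vanishes. This last condition can fail for a linear program with a parameter in its cost (Example 3.8).

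Later papers treat continuity of solution maps [9], Tykhonov well-posedness [10], convergence of solution sets [11] and Levitin–Polyak well-posedness [12]. To our knowledge, generic well-posedness has not been established for this model.

We first show that the conclusion of [8, Theorem 3.2] fails for some continuous upper level with two criteria, over any lower level with a nonisolated feasible point (Proposition 3.1). A correct theorem must therefore add a condition or allow exceptional data. We obtain a characterization in each direction.

1. For continuous data on a compact decision space, a solvable problem is well-posed at a given parameter exactly when a trade-off condition holds at each level (Theorem 3.3).
2. Our main result, Theorem 3.6, assumes compact decision and parameter spaces, closed constraint graphs, lower semicontinuous lower-level criteria and a nonempty feasible set. It needs no lower semicontinuity of any set-valued map, and it yields existence of solutions. For approximately solvable upper levels vanishing on the diagonal, well-posedness holds outside a σ-porous set of continuous first criteria exactly when the lower level has a density property. All but countably many shifts of the last lower-level criterion produce this property.
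3. For optimization at the upper level, in the same setting, the density property characterizes generic well-posedness in the closure of the Lipschitz functions under any Hölder norm of exponent below one. It does not suffice at exponent one (Theorem 4.1). Theorems 4.2 and 4.3 give versions for followers who minimize and for a class of noncompact spaces.

The perturbation methods come from the theory of generic well-posedness. The role of dense completely metrizable subspaces was identified by Čoban, Kenderov and Revalski [13], and porosity was obtained by Deville and Revalski [14]. Theorem 4.3 follows the scheme of Ioffe and Zaslavski [15] and of Ioffe, Lucchetti and Revalski [16]. Our space of upper-level bifunctions is modelled on that of Zaslavski [17], and Lemma 3.5 adapts his theorem on scalar equilibrium problems. The closest generic results for two-level problems that we know concern supinf problems [18, 19]. The particular difficulty here is that the feasible set need not be closed, while approximating sequences may stay away from its closure.

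Section 2 introduces the problems and describes the feasible set. Section 3 treats equilibrium problems at the upper level, and Section 4 treats optimization problems.

## 2 Preliminaries

For $t\in\mathbb R^n$, write $t\ge_l0$ if $t=0$ or its first nonzero coordinate is positive. The order is total, and

$$t<_l0\iff\text{there is } i \text{ with } t_i<0 \text{ and } t_j\le0 \text{ for all } j<i. \tag{2.1}$$

In every dimension, $e=(0,\dots,0,1)$.

Let $X$ and $\Lambda$ be nonempty metric spaces, and give $Y=X\times\Lambda$ the maximum metric $d$. Points of $Y$ are written $z=(x,\lambda)$. Let $K_1,K_2:Y\to2^X$ and $f=(f_1,\dots,f_n):Y\times X\to\mathbb R^n$. For each $\lambda$, the lower-level problem is

(LQEP) find $x\in K_1(x,\lambda)$ such that $f((x,\lambda),y)\ge_l0$ for all $y\in K_2(x,\lambda)$.

For $s\in\mathbb R$, put

$$G_s=\{z\in Y: x\in K_1(z),\ f(z,y)+se\ge_l0\ \ \forall y\in K_2(z)\}.$$

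These sets increase with $s$. The graph of the solution map is $G=G_0$, and we define

$$G^+=\bigcap_{\varepsilon>0}\operatorname{cl}G_\varepsilon\supseteq\operatorname{cl}G .$$

Given $F=(F_1,\dots,F_m):Y\times Y\to\mathbb R^m$ and $g:Y\to(-\infty,\infty]$, the bilevel problems of [8] are

(LVQEPLEC) find $z\in G$ such that $F(z,w)\ge_l0$ for all $w\in G$;

(OPLEC) minimize $g$ over $G$.

**Definition 2.1** A sequence $\{z_k\}$ is *approximating* for (LQEP) if $z_k\in G_{\varepsilon_k}$ for some positive $\varepsilon_k\to0$. It is approximating for (LVQEPLEC) if also $F(z_k,w)+\varepsilon_ke\ge_l0$ for all $w\in G$. It is approximating for (OPLEC) if, instead, $g(z_k)\le\inf_Gg+\varepsilon_k$.

Thus $G^+$ is the set of limits of approximating sequences for (LQEP).

**Definition 2.2** A bilevel problem is *well-posed* if it has a solution and every approximating sequence has a subsequence converging to a solution. It is *well-posed at $\bar\lambda$* if the subsequence property is required only when $\lambda_k\to\bar\lambda$. A well-posed problem with exactly one solution is *uniquely well-posed*.

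Well-posedness at $\bar\lambda$ is the notion used in [8]. A well-posed problem is well-posed at every $\bar\lambda$.

To separate the last criterion from the others, put

$$P=\{z: x\in K_1(z),\ (f_1,\dots,f_{n-1})(z,y)\ge_l0\ \ \forall y\in K_2(z)\},$$

$$T(z)=\{y\in K_2(z): f_1(z,y)=\dots=f_{n-1}(z,y)=0\}.$$

The conditions on $f$ are void if $n=1$. For $n=2$, the tie map $T$ agrees on $P$ with the map $Z_f$ of [8]. With $\inf\emptyset=+\infty$, we have

$$G_s=\Big\{z\in P:\inf_{y\in T(z)}f_n(z,y)\ge-s\Big\}. \tag{2.2}$$

**Definition 2.3** A subset $E$ of a metric space is *porous* if there is $\kappa>0$ such that every open ball of radius $r>0$ contains an open ball of radius $\kappa r$ missing $E$. A countable union of porous sets is *σ-porous*. A *Lipschitz hypersurface* in a Banach space is a set $\{v+L(v)v_0:v\in V\}$, where $V$ is a closed hyperplane through the origin, $v_0\notin V$, and $L:V\to\mathbb R$ is Lipschitz.

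A σ-porous set is meagre. A Lipschitz hypersurface is porous, and in finite dimensions it is Lebesgue null. Spaces of continuous functions carry the supremum norm unless another norm is named. We abbreviate lower semicontinuous to lsc.

We shall use the following assumption.

**(A)** $K_1$ has closed graph, and $X=\bigcup_{\nu\ge1} X_\nu$. Each $X_\nu$ carries a compact topology $\tau_\nu$ such that, on $Y\times(X_\nu,\tau_\nu)$, the set $\{(z,y):y\in K_2(z)\}$ is closed and $f_1,\dots,f_n$ are lsc.

It holds if $X$ is σ-compact, both $K_i$ have closed graphs and all $f_i$ are lsc. It also holds if $X$ is a closed convex subset of a reflexive Banach space, $K_1=K_2=X$, and $f_i(z,y)=\langle v_i(z),y-x\rangle$ with $v_i$ norm continuous. In that case, intersect $X$ with closed balls and use the weak topology.

**Lemma 2.4** *Under* (A), *the set $\{(s,z):z\in G_s\}$ is a $G_\delta$ subset of $\mathbb R\times Y$. In particular, $G$ is a $G_\delta$ subset of $Y$.*

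*Proof* Fix $i\le n$ and $k,\nu\ge1$. The conditions

$$y\in K_2(z),\qquad f_j(z,y)\le0\ \ (j<i),\qquad f_i(z,y)+se_i\le-1/k$$

define a closed subset of $\mathbb R\times Y\times(X_\nu,\tau_\nu)$. Its projection to $\mathbb R\times Y$ is closed, because the last factor is compact. By (2.1), the set in the lemma is obtained by removing these countably many projections from the closed set $\{(s,z):x\in K_1(z)\}$. □

## 3 Lexicographic vector equilibrium problems with lexicographic equilibrium constraints (LVQEPLEC)

We begin by showing that hypotheses on the lower level and continuity of $F$ cannot ensure well-posedness, except in degenerate cases.

**Proposition 3.1** *Suppose that an approximating sequence $\{z_k\}$ for* (LQEP) *converges to $\bar z=(\bar x,\bar\lambda)$, that $z_k\ne\bar z$ for all $k$, and that $G\setminus\{\bar z\}\neq\emptyset$. Let*

$$F(z,w)=\big(d(z,\bar z)\,d(z,w),\ -d(z,w)\big).$$

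*Then* (LVQEPLEC) *has solutions but is not well-posed at $\bar\lambda$.*

*Proof* If $z\ne\bar z$, then $F(z,w)\ge_l0$ for every $w$. Hence all points of $G\setminus\{\bar z\}$ are solutions, and $\{z_k\}$ is approximating. Its limit is not a solution, since $F(\bar z,w)=(0,-d(\bar z,w))<_l0$ for $w\in G\setminus\{\bar z\}$. □

The data $X=\Lambda=[0,1]$, $K_1=K_2=X$, $f=(0,0)$, together with this $F$, satisfy every hypothesis of [8, Theorem 3.2]. That theorem is therefore false as stated. Step IV of its proof uses $F_2(z_k,w)+\varepsilon_k\ge0$ for all $w\in G$, but this is known only when $F_1(z_k,w)=0$. Its analysis of the lower level is unaffected.

The following condition resembles Geoffrion's bounded trade-offs [20]. It says that a deviation which costs almost nothing in the earlier criteria cannot gain much in a later one.

**Definition 3.2** A family of sets $A(\delta)\subseteq\mathbb R^n$, $\delta>0$, has *controlled trade-offs* if for every $\eta>0$ there is $\delta>0$ such that, for all $t\in A(\delta)$ and all $i$,

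$$t_j\le\delta\ \text{ for all } j<i\quad\Longrightarrow\quad t_i>-\eta .$$

For fixed $\bar\lambda$, put

$$\Gamma(\varepsilon)=\{z\in G_\varepsilon: d(\lambda,\bar\lambda)\le\varepsilon,\ F(z,w)+\varepsilon e\ge_l0\ \ \forall w\in G\}.$$

**Theorem 3.3** *Let $X$ be compact, let $K_1,K_2$ have closed graphs, let $K_2$ be lsc, and let $f,F$ be continuous. A solvable problem* (LVQEPLEC) *is well-posed at $\bar\lambda$ if and only if*

(i) *the family $\{f(z,y):z\in\Gamma(\delta),\,y\in K_2(z)\}$ has controlled trade-offs, and*

(ii) *for each $w\in G$, the family $\{F(z,w):z\in\Gamma(\delta)\}$ has controlled trade-offs.*

*Proof* Assume (i) and (ii), and let $\{z_k\}$ be approximating with $\lambda_k\to\bar\lambda$. Along a subsequence, $z_k\to\bar z=(\bar x,\bar\lambda)$, and $\bar x\in K_1(\bar z)$. Each $\Gamma(\delta)$ contains $z_k$ for large $k$.

Suppose that $f(\bar z,y)<_l0$ for some $y\in K_2(\bar z)$. Take $i$ as in (2.1), put $\eta=-f_i(\bar z,y)/2$, and choose $y_k\in K_2(z_k)$ with $y_k\to y$. For any $\delta>0$ and all large $k$, we have $f_j(z_k,y_k)\le\delta$ for $j<i$ and $f_i(z_k,y_k)\le-\eta$. This contradicts (i), so $\bar z\in G$. The same argument applied to $F(\cdot,w)$, using (ii), gives $F(\bar z,w)\ge_l0$ for each $w\in G$.

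Conversely, let the problem be well-posed at $\bar\lambda$, and suppose that (i) fails. There are $\eta>0$, $z_k\in\Gamma(1/k)$, $y_k\in K_2(z_k)$ and indices $i_k$ such that

$$f_j(z_k,y_k)\le1/k\ \ (j<i_k),\qquad f_{i_k}(z_k,y_k)\le-\eta .$$

Along a subsequence, $i_k$ is constant, $z_k$ tends to a solution $\bar z$, and $y_k\to y\in K_2(\bar z)$. By (2.1), $f(\bar z,y)<_l0$, which contradicts $\bar z\in G$. Failure of (ii) for some $w\in G$ gives, in the same way, a solution $\bar z$ with $F(\bar z,w)<_l0$. □

Condition (ii) is automatic for $m=1$. Condition (i) involves $f_n$. Among conditions that do not involve $f_n$, those used in [7, 8] to obtain $G=G^+$ are optimal, as we now show. The sufficiency argument is theirs.

**Proposition 3.4** *Fix arbitrary $K_1,K_2,f_1,\dots,f_{n-1}$. Then $G=G^+$ for every continuous $f_n$ if and only if $P$ is closed and $T|_P$ is lsc.*

*Proof* Assume the two conditions, and let $z_k\in G_{\varepsilon_k}$ tend to $\bar z$, with $\varepsilon_k\to0$. Then $\bar z\in P$. Each $y\in T(\bar z)$ is a limit of points $y_k\in T(z_k)$, and $f_n(z_k,y_k)\ge-\varepsilon_k$. Hence $f_n(\bar z,y)\ge0$, and $\bar z\in G$.

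Conversely, the choice $f_n=0$ shows that $P$ is closed. If $T|_P$ is not lsc, there are $z_k\to\bar z$ in $P$, $\bar y\in T(\bar z)$ and $\rho>0$ with $T(z_k)\cap B(\bar y,\rho)=\emptyset$. For $f_n(z,y)=\min\{0,d(y,\bar y)-\rho\}$, we get $z_k\in G$ and $\bar z\notin G$. □

So if the hypothesis on the tie map is dropped, we must work with $G\ne G^+$.

Let $Y$ be compact and let $H\subseteq Y$ be nonempty and closed. For $\varphi\in C(Y\times Y)$, the function $\gamma_\varphi(z)=\min_{w\in H}\varphi(z,w)$ is continuous. Define

$$\Phi(H)=\Big\{\varphi\in C(Y\times Y):\varphi(z,z)=0\ \ \forall z\in Y,\ \ \max_H\gamma_\varphi=0\Big\},$$

$$R(\varphi)=\{z\in H:\gamma_\varphi(z)=0\}.$$

The set $\Phi(H)$ is closed in $C(Y\times Y)$, and hence complete.

For $H=\operatorname{cl}G$, the condition $\max_H\gamma_\varphi=0$ means *approximate solvability*: for each $\varepsilon>0$, some $z\in G$ satisfies $\varphi(z,\cdot)\ge-\varepsilon$ on $G$. Thus $\Phi(\operatorname{cl}G)$ contains every continuous $F_1$ that vanishes on the diagonal and belongs to a solvable problem. It also contains $g(w)-g(z)$ for every $g\in C(Y)$.

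**Lemma 3.5** *Let $Y$ be compact, $H\subseteq Y$ nonempty and closed, and $D$ a dense $G_\delta$ subset of $H$. Every $\varphi$ outside a σ-porous subset of $\Phi(H)$ has the following properties:*

(i) *$R(\varphi)\subseteq D$;*

(ii) *$\varphi(z,w)>0$ whenever $z\in R(\varphi)$ and $w\in H\setminus\{z\}$;*

(iii) *$R(\varphi)$ is a singleton, provided $H$ has no isolated points.*

*Proof* Write $H\setminus D=\bigcup_{j\ge1}A_j$ with $A_j$ closed. Let $\mathcal U_j$ consist of those $\varphi\in\Phi(H)$ for which

- $R(\varphi)\cap A_j=\emptyset$;
- $\varphi(z,w)>0$ for $z\in R(\varphi)$ and $w\in H$ with $d(z,w)\ge1/j$;
- $\operatorname{diam}R(\varphi)\le1/j$, if $H$ has no isolated points.

It suffices to show that each $\Phi(H)\setminus\mathcal U_j$ is porous. Fix $j$, $\varphi\in\Phi(H)$ and $r>0$, and put $\delta=1/j$.

*Step* I: *choice of scales.* Choose $\sigma\in(0,\delta)$ such that $|\varphi(z,w)|<r$ whenever $d(z,w)<\sigma$. The set

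$$I=\{z\in H:B(z,\sigma)\cap H=\{z\}\}$$

is finite. Its points are isolated in $H$, so $I\subseteq D$ and $H\setminus I$ is compact. The relatively open sets

$$\{z\in H:\theta<d(z,w)<\sigma\text{ for some }w\in H\},\qquad\theta>0,$$

increase as $\theta$ decreases, and they cover $H\setminus I$. Fix $\theta>0$ for which this set contains $H\setminus I$.

By density, some $z_0\in D$ has $\gamma_\varphi(z_0)>-r$. Put

$$J=\{z_0\}\cup\{z\in I:\gamma_\varphi(z)>-r\}.$$

This is a finite subset of $D$. Choose $\rho\in(0,\sigma/2)$ such that

$$z\in H,\ d(z,J)<\rho\quad\Longrightarrow\quad z\notin A_j\ \text{ and }\ \gamma_\varphi(z)>-r. \tag{3.1}$$

*Step* II: *the perturbation.* Write $[t]=\max\{0,\min\{1,t\}\}$ and $\varphi^-=\max\{0,-\varphi\}$. Set

$$a(z)=\Big[1-\frac{d(z,J)}\rho\Big],\qquad b(z)=\Big[2-\frac{d(z,J)}\rho\Big],$$

and

$$\begin{aligned}\psi(z,w)={}&\varphi(z,w)+a(z)\min\{r,\varphi^-(z,w)\}\\&-2r(1-a(z))\Big[\frac{d(z,w)}\theta\Big]+4r\,b(z)\Big[\frac{d(z,w)-\sigma}{\delta-\sigma}\Big].\end{aligned}$$

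The function $\psi$ is continuous, vanishes on the diagonal, and satisfies $\|\psi-\varphi\|\le5r$. Since $a(z_0)=1$ and $\varphi(z_0,\cdot)>-r$ on $H$, we have $\psi(z_0,\cdot)\ge0$ on $H$. Hence $\psi\in\Phi(H)$.

*Step* III: *two estimates.* First,

$$\gamma_\psi(z)\le-r\qquad\text{if } z\in H,\ d(z,J)\ge\rho. \tag{3.2}$$

Indeed, here $a(z)=0$. If $z\notin I$, take $w\in H$ with $\theta<d(z,w)<\sigma$. Then $\psi(z,w)=\varphi(z,w)-2r<-r$. If $z\in I$, then $z\notin J$, so $\gamma_\varphi(z)\le-r$ and $d(z,J)\ge\sigma>2\rho$. Thus $b(z)=0$ and $\psi(z,\cdot)\le\varphi(z,\cdot)$, which gives (3.2).

Second, by (3.1),

$$\psi(z,w)>-r-2r+4r=r\qquad\text{if } z,w\in H,\ d(z,J)<\rho,\ d(z,w)\ge\delta. \tag{3.3}$$

*Step* IV: *porosity.* Let $\chi\in\Phi(H)$ satisfy $\|\chi-\psi\|<r$. By (3.2), every $z\in R(\chi)$ has $d(z,J)<\rho$. The first two conditions defining $\mathcal U_j$ now follow from (3.1) and (3.3). If $H$ has no isolated points, then $J=\{z_0\}$ and $\operatorname{diam}R(\chi)\le2\rho<\delta$. Therefore $B(\psi,r)\subseteq B(\varphi,6r)\cap\mathcal U_j$, the balls being taken in $\Phi(H)$. □

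We can now prove the main theorem.

**Theorem 3.6** *Let $X$ and $\Lambda$ be compact, let $K_1,K_2$ have closed graphs, and let $f_1,\dots,f_n$ be lsc.*

(a) *Suppose that $G\ne\emptyset$, and fix arbitrary functions $F_2,\dots,F_m$ vanishing on the diagonal. Let $\mathcal W$ be the set of $F_1\in\Phi(\operatorname{cl}G)$ for which* (LVQEPLEC) *is well-posed. The following are equivalent:*

1. *$G$ is dense in $G^+$;*
2. *$\Phi(\operatorname{cl}G)\setminus\mathcal W$ is σ-porous in $\Phi(\operatorname{cl}G)$;*
3. *$\mathcal W$ is dense in $\Phi(\operatorname{cl}G)$.*

*If they hold and $G$ has no isolated points, the problem is uniquely well-posed for all $F_1$ outside a σ-porous subset of $\Phi(\operatorname{cl}G)$.*

(b) *Let $\mathcal E$ be the set of $p\in C(Y\times X)$ for which condition* 1 *fails when $f_n$ is replaced by $f_n+p$. Then $\mathcal E$ is covered by countably many Lipschitz hypersurfaces and contains at most countably many constants.*

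*Proof* Put $H=\operatorname{cl}G$.

*Step* I: *1 implies 2.* By Lemma 2.4, we may apply Lemma 3.5 with $D=G$. Let $F_1$ have the properties listed there.

Each point $z$ of the nonempty set $R(F_1)$ lies in $G$. It satisfies $F_1(z,w)>0$ for $w\in G\setminus\{z\}$, and $F(z,z)=0$. So it is a solution. Conversely, every solution lies in $R(F_1)$, by continuity of $F_1$.

An approximating sequence satisfies $F_1(z_k,w)\ge-\varepsilon_k$ for all $w\in G$. By compactness, it has a cluster point $\bar z\in G^+=H$. Then $F_1(\bar z,\cdot)\ge0$ on $G$, and hence on $H$, so $\bar z\in R(F_1)$. The problem is therefore well-posed. If $G$ has no isolated points, neither has $H$, and Lemma 3.5(iii) gives uniqueness.

*Step* II: *2 implies 3, and 3 implies 1.* The first implication is Baire's theorem. For the second, suppose that $\bar z\in G^+\setminus H$, and put $c=d(\bar z,H)>0$. The function $\varphi(z,w)=d(w,\bar z)-d(z,\bar z)$ belongs to $\Phi(H)$. If $\|F_1-\varphi\|<c/2$, then

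$$F_1(z,w)>0\qquad\text{for } w\in G,\ d(z,\bar z)<c/2 .$$

Take an approximating sequence for (LQEP) converging to $\bar z$. A tail of it is approximating for (LVQEPLEC), and its limit is infeasible. Hence a ball of $\Phi(H)$ misses $\mathcal W$.

*Step* III: *proof of* (b). For $U$ in a countable base of $Y$, put

$$a_U(p)=\sup_{z\in P\cap U}\ \inf_{y\in T(z)}(f_n+p)(z,y)\in[-\infty,\infty].$$

Neither $P$ nor $T$ depends on $p$. If $p\in\mathcal E$, some basic set $U$ meets the corresponding $G^+$ and misses the corresponding $G$. Being open, $U$ meets $G_\varepsilon$ for every $\varepsilon>0$, so $a_U(p)\ge0$ by (2.2). Since $U$ misses $G$, (2.2) also gives $a_U(p)\le0$. Thus

$$\mathcal E\subseteq\bigcup_U\{p:a_U(p)=0\}.$$

If $a_U$ is finite somewhere, it is finite everywhere and 1-Lipschitz, and $a_U(p+s)=a_U(p)+s$ for constants $s$. Its zero set is then $\{v-a_U(v):v\in V\}$, where $V$ is the hyperplane of functions vanishing at a fixed point. This is a Lipschitz hypersurface containing exactly one constant. □

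**Remark 3.7**

(i) If $G\neq\emptyset$, then $G_s\ne\emptyset$ for $s>0$. So for all but countably many $s>0$, conditions 1–3 hold for the lower level $f+se$. The constraint maps and the first $n-1$ criteria are unchanged.

(ii) No shift is needed if $\sup_{z\in G_\varepsilon}d(z,G)\to0$ as $\varepsilon\downarrow0$. This covers lexicographic convex programs whose last objective is strongly convex, uniformly in $\lambda$. There the supremum is $O(\sqrt\varepsilon)$.

(iii) Step I uses only $F_1(z_k,w)\ge-\varepsilon_k$. The conclusion therefore tolerates errors in every upper-level criterion.

In the following examples, $K_1=K_2=X$.

**Example 3.8** (The tie map need not be lsc) Let $X=\Lambda=[0,1]$ and $f(z,y)=(\lambda(y-x),\,x-y)$. Then $T(0,\lambda)=\{0\}$ for $\lambda>0$, whereas $T(0,0)=X$. So the tie hypothesis of [7, 8] fails. We have

$$G=\{(0,\lambda):0<\lambda\le1\}\cup\{(1,0)\},\qquad G^+=G\cup\{(0,0)\}.$$

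The set $G$ is not closed, but it is dense in $G^+$. Conditions 1–3 of Theorem 3.6 hold without any shift.

**Example 3.9** (The exceptional set in (b) cannot be dropped) Let $X=[0,1]^2$ and $\Lambda=\{0,1\}$. Put

$$f_1((x,0),y)=x_2y_1-x_1y_2,\qquad f_1((x,1),y)=y_1+y_2-x_1-x_2,$$

and $f_2(z,y)=\langle v(x),y-x\rangle$, where $v$ is continuous and $v_1<0<v_2$.

At $\lambda=1$, the only solution is $x=0$. At $\lambda=0$, the first criterion forces $x=(0,t)$. If $t>0$, the tie set is $\{y:y_1=0\}$, and the infimum in (2.2) is $-tv_2(0,t)$. This is negative and tends to zero with $t$. If $t=0$, the tie set is $X$, and $y=(1,0)$ gives $f_2<0$. Hence $((0,0),0)\in G^+\setminus\operatorname{cl}G$. The failure persists under all small continuous changes of $v$.

**Example 3.10** (Upper level closedness cannot replace lower semicontinuity of $f$) Let $X=\{0\}$, $\Lambda=[0,1]$ and $f_2=-1$. Let $f_1$ equal $1$ for rational $\lambda$ and $0$ otherwise. The level closedness hypotheses of [8] hold. The set $G$ consists of the rational points and is dense in $G^+=Y$. Lemma 3.5, with $H=Y$ and $D=Y\setminus G$, shows that the problem has no solution for any $F_1$ outside a σ-porous subset of $\Phi(Y)$.

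**Example 3.11** (The choice of upper-level perturbations) Without the diagonal condition, the strictly positive $F_1$ would form an open set of ill-posed problems whenever $G\ne G^+$. Also, varying only the last upper-level criterion does not suffice. The failure in Proposition 3.1 survives every small change of $F_2$ that vanishes on the diagonal.

## 4 Optimization problems with lexicographic equilibrium constraints (OPLEC)

We first determine how regular the perturbations of the objective may be. Let $Y$ be compact. For $0\le\alpha\le1$, let $\mathcal B_\alpha$ be the Banach space obtained by closing the Lipschitz functions in the norm

$$\|g\|_\alpha=\sup_Y|g|+\sup_{z\ne w}\frac{|g(z)-g(w)|}{d(z,w)^\alpha}.$$

Thus $\mathcal B_0=C(Y)$ with an equivalent norm, and $\mathcal B_1$ is the space of Lipschitz functions.

**Theorem 4.1** *Let $X,\Lambda$ be compact, let $K_1,K_2$ have closed graphs, let $f_1,\dots,f_n$ be lsc, and suppose that $G\ne\emptyset$.*

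(a) *Let $0\le\alpha<1$. If $G$ is dense in $G^+$, then* (OPLEC) *is uniquely well-posed for a residual set of $g\in\mathcal B_\alpha$. Otherwise, it is ill-posed on a nonempty open subset of $\mathcal B_\alpha$.*

(b) *If $G=G^+$, then* (OPLEC) *is well-posed for every continuous $g$. Otherwise, it is ill-posed on a nonempty open subset of $\mathcal B_1$.*

*Proof* (a) Put $H=\operatorname{cl}G$, and suppose that $H=G^+$. By Lemma 2.4, $H\setminus G=\bigcup_jA_j$ with $A_j$ closed. Let $\mathcal U_j$ be the set of $g\in\mathcal B_\alpha$ whose set of minimizers on $H$ misses $A_j$ and has diameter less than $1/j$. By compactness, $\mathcal U_j$ is open.

To prove density, let $g$ be Lipschitz with constant $L$, and let $r>0$. Choose $\rho\in(0,1)$ with $r\rho^{\alpha-1}>L$, and then $z_0\in G$ with $g(z_0)<\min_Hg+r\rho^\alpha$. Put

$$u(z)=r\rho^{\alpha-1}\min\{d(z,z_0),\rho\}.$$

Since $|u(z)-u(w)|\le r\rho^{\alpha-1}\min\{d(z,w),\rho\}\le r\,d(z,w)^\alpha$ for $z\neq w$, we have $\|u\|_\alpha\le2r$. For $z\in H\setminus\{z_0\}$, we have $(g+u)(z)>g(z_0)$. This follows from the choice of $\rho$ if $d(z,z_0)\le\rho$, and from the choice of $z_0$ otherwise. So $g+u\in\mathcal U_j$.

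Every $g\in\bigcap_j\mathcal U_j$ has a unique minimizer on $H$, and it lies in $G$. Any cluster point of an approximating sequence lies in $G^+=H$ and minimizes $g$ there. This proves unique well-posedness.

If instead $\bar z\in G^+\setminus H$, every $g$ uniformly close to $d(\cdot,\bar z)$ satisfies

$$g(\bar z)\le\inf_Gg. \tag{4.1}$$

An approximating sequence for (LQEP) converging to $\bar z$ is then approximating for (OPLEC), after enlarging $\varepsilon_k$ if necessary. Its limit is infeasible.

(b) If $G=G^+$, then $G$ is compact, and every cluster point of an approximating sequence minimizes $g$ on $G$. If $\bar z\in G^+\setminus G$, every $g$ with $\|g-d(\cdot,\bar z)\|_1<1$ attains its minimum over $Y$ at $\bar z$. So (4.1) holds, and we conclude as before. □

A constant shift destroys the identity $f((x,\lambda),x)=0$. When the lower level is a lexicographic minimization problem, a finite-dimensional perturbation of its last objective can be used instead.

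**Theorem 4.2** *Let $X\subseteq\mathbb R^N$ and $\Lambda$ be compact. Let $K_1(z)=K_2(z)=K(\lambda)$, where $K$ has nonempty closed graph, and let $f(z,y)=h(y,\lambda)-h(x,\lambda)$ with $h:Y\to\mathbb R^n$ continuous. For $q=(a,t)\in\mathbb R^{N+1}$, replace $h_n$ by*

$$h_n^q(x,\lambda)=h_n(x,\lambda)+\langle a,x\rangle+t|x|^2 .$$

*Then $G$ is nonempty and dense in $G^+$ for all $q$ outside countably many Lipschitz hypersurfaces, and hence for almost every $q$. For each such $q$ and each $0\le\alpha<1$,* (OPLEC) *is uniquely well-posed for a residual set of $g\in\mathcal B_\alpha$.*

*Proof* Let $L(\lambda)$ be the set of lexicographic minimizers of $(h_1,\dots,h_{n-1})(\cdot,\lambda)$ on $K(\lambda)$. It is compact, and it is nonempty whenever $K(\lambda)$ is. For $\varepsilon\ge0$, the set $G_\varepsilon$ consists of the pairs $(x,\lambda)$ in which $x$ is an $\varepsilon$-minimizer of $h_n^q(\cdot,\lambda)$ on $L(\lambda)$. In particular, $G\neq\emptyset$.

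Fix $c\in\mathbb Q^N$, a rational $\rho>0$ and a member $U$ of a countable base of $\Lambda$. Let $E$ be the set of $q$ for which $G^+$ meets $B(c,\rho)\times U$ while $G$ misses $B(c,4\rho)\times U$. These countably many sets cover all $q$ for which density fails. Consider the open cone

$$C=\{\eta(-2c',1):\eta>0,\ |c'-c|<\rho\}.$$

We claim that $(E+C)\cap E=\emptyset$.

Let $q\in E$ and $q'=q+\eta(-2c',1)\in q+C$. Up to a constant, $h_n^{q'}=h_n^q+\eta|x-c'|^2$. Fix $0<\varepsilon<5\eta\rho^2$. There are $\lambda\in U$ and an $\varepsilon$-minimizer $x\in B(c,\rho)$ of $h_n^q(\cdot,\lambda)$ on $L(\lambda)$. Then $|x-c'|<2\rho$. Any $x'\in L(\lambda)\setminus B(c,4\rho)$ has $|x'-c'|>3\rho$, so

$$h_n^{q'}(x',\lambda)-h_n^{q'}(x,\lambda)>-\varepsilon+\eta(9\rho^2-4\rho^2)>0 .$$

The minimizers of $h_n^{q'}(\cdot,\lambda)$ on $L(\lambda)$ therefore lie in $B(c,4\rho)$. Hence $q'\notin E$, proving the claim.

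Choose a ball $B(v_0,\kappa)\subseteq C$. If $v+\tau v_0$ and $v'+\tau'v_0$ belong to $E$, with $v,v'\perp v_0$, the claim gives $\kappa|\tau-\tau'|\le|v-v'|$. Thus $E$ is the graph of a Lipschitz function on a subset of $v_0^\perp$. Extending that function places $E$ in a Lipschitz hypersurface. The last assertion follows from Theorem 4.1(a). □

If the shift and the objective are perturbed together, compactness can be replaced by completeness and (A). Let $C_b(Y)$ be the space of bounded continuous functions on $Y$.

**Theorem 4.3** *Let $X$ and $\Lambda$ be complete, and assume* (A). *Let $g$ be lsc, bounded below, and finite at some point of $G$. Then, for a residual set of $(s,u)\in(0,\infty)\times C_b(Y)$, problem* (OPLEC) *with data $f+se$ and $g+u$ is uniquely well-posed.*

*Proof* By Lemma 2.4, $\{(s,z):z\in G_s\}=\bigcap_jO_j$ with $O_j$ open. For $s>0$, the value $V(s,u)=\inf_{G_s}(g+u)$ is finite and nonincreasing in $s$. Put

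$$M(s,u,\varepsilon)=\{z\in G_{s+\varepsilon}:(g+u)(z)\le V(s,u)+\varepsilon\}.$$

These sets are nonempty for $\varepsilon>0$ and increase with $\varepsilon$. Consider the pairs $(s,u)$ for which there are $\varepsilon>0$ and a closed ball $B$ of radius at most $1/j$ such that

$$M(s,u,\varepsilon)\subseteq B,\qquad\{s\}\times B\subseteq O_j .$$

Let $\mathcal U_j$ be the interior of the set of these pairs.

*Step* I: *$\mathcal U_j$ is dense.* Fix $(s,u)$ and $r>0$. After an arbitrarily small change of $s$, the monotone function $V(\cdot,u)$ is continuous at $s$. So there is $\delta\in(0,s)$ such that $V(s-\delta,u)<v+r$, where $v=V(s+2\delta,u)$. Choose $z_0\in G_{s-\delta}$ with $(g+u)(z_0)<v+r$.

Since $(s,z_0)\in O_j$, there is a closed ball $B$ about $z_0$, of positive radius $\rho<\min\{\delta,1/j\}$, with $[s-\rho,s+\rho]\times B\subseteq O_j$. Put

$$u'=u+4r\min\{1,d(\cdot,z_0)/\rho\},\qquad\varepsilon=\min\{\delta,r\}.$$

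Let $|s'-s|<\rho$ and $\|u''-u'\|<r$. Then $z_0\in G_{s'}$, so $V(s',u'')<v+2r$. If $z\in G_{s'+\varepsilon}\setminus B$, then $z\in G_{s+2\delta}$, and

$$(g+u'')(z)>v+3r>V(s',u'')+\varepsilon .$$

Hence $M(s',u'',\varepsilon)\subseteq B$. It follows that $(s,u')\in\mathcal U_j$, and $\|u'-u\|\le4r$.

*Step* II: *well-posedness.* Let $(s,u)\in\bigcap_j\mathcal U_j$. The diameter of $M(s,u,\varepsilon)$ tends to zero with $\varepsilon$. By completeness, the closures of these sets have exactly one common point $\bar z$. We have $(s,\bar z)\in O_j$ for all $j$, so $\bar z\in G_s$. Lower semicontinuity gives $(g+u)(\bar z)\le V(s,u)$, so $\bar z$ is a solution.

Every solution lies in all the sets $M(s,u,\varepsilon)$, and hence equals $\bar z$. Every approximating sequence satisfies $z_k\in M(s,u,\varepsilon_k)$, and hence converges to $\bar z$. □

**Example 4.4** (The covering condition in (A) cannot be dropped) Let $X$ be the irrational numbers in $[0,1]$, with a complete metric inducing the usual topology. Let $\Lambda=[0,1]$, $K_1=K_2=X$, $g=0$ and $f(z,y)=(|y-\lambda|,-1)$. All data are continuous, and $G_s=G=X\times(\mathbb Q\cap[0,1])$ for $0\le s<1$.

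For rational $q\in[0,1]$, the set $E_q=\{u\in C_b(Y):\inf_{X\times\{q\}}u=\inf_Gu\}$ is closed. Given $u\in E_q$ and $r>0$, continuity provides $(x,q')\in G$ with $q'\ne q$ and $u(x,q')<\inf_Gu+r$. Subtracting $r\min\{1,|\lambda-q|/|q'-q|\}$ takes $u$ out of $E_q$. So each $E_q$ is nowhere dense. For $u$ outside their union, the problem has no solution for any $s\in(0,1)$.

## 5 Conclusions

For continuous data on a compact decision space, controlled trade-offs characterize well-posedness of a solvable lexicographic bilevel problem at a given parameter. Under the compactness, closed graph and semicontinuity assumptions of Theorem 3.6, generic well-posedness in $\Phi(\operatorname{cl}G)$ is characterized by the density of $G$ in $G^+$. That property holds after all but countably many shifts of the last lower-level criterion, whatever the behaviour of the tie map. The generic results do not certify an individual problem, and Proposition 3.1 and Example 3.9 show that exceptional data occur at both levels.
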